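# The average number of pivots of two primal simplex algorithms for the assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Akgül's sequential primal simplex algorithm needs about $n^2/2$ pivots on the worst $n\times n$ assignment problems. We determine how many it needs on average. Let the costs be independent with a common density $f$ on $[0,\infty)$, where $f(0)>0$ and $f(x)=f(0)+O(x)$ near $0$; uniform and exponential costs are examples. Then the expected number of pivots is $(\sqrt{3\pi/8}+o(1))\,n^{3/2}$. For the same costs, Dantzig's rule on strongly feasible trees, applied to the whole matrix from the big-$M$ artificial basis, takes only $(\frac3{16}+o(1))\,n\ln n$ pivots on average. It takes at most $n(1+\frac12+\dots+\frac1n)$ on average for any independent, identically distributed costs with nondecreasing failure rate. All counts include the degenerate pivots.

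*Keywords.* Assignment problem, network simplex method, strongly feasible bases, Dantzig's rule, average-case analysis, random spanning trees.

## Introduction

The assignment problem is a standard example of a degenerate linear program: $n-1$ of the $2n-1$ edges of a feasible basis carry no flow. The strongly feasible trees of Cunningham [10] and Barr et al. [7] prevent cycling, but many pivots may still leave the assignment unchanged.

The worst case has been studied closely. Hung [13] and Orlin [19] gave polynomial bounds for primal simplex methods, and Balinski [5] gave a signature method with $O(n^2)$ pivots. Akgül [3] obtained a primal method with the sharp bound $\frac12n(n+3)-4$. It solves the leading principal minors of the cost matrix in turn, using Dantzig's rule within each. Sanità [21] recently constructed polynomial pivot sequences on general 0/1-polytopes.

The classical average-case analyses of the simplex method [1,2,8] assume rotational or sign invariance of the constraints, and so do not cover the assignment problem. We know of no $o(n^2)$ bound on the expected number of pivots for either algorithm considered below.

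Much more is known about the optimal value for random costs [4,15,18,22]. Karp [14] and Dyer et al. [11] bounded it by conditioning on an optimal basis. Caracciolo et al. [9] study the tree formed by the optimal assignments of a matrix that is one line short of square. For exponential costs, exact laws for optimal potentials and trees are derived by Mordant [17] and in [24]. We use their change of variables from tight costs to potentials. Rearrangements of size $\sqrt n$ were found nonrigorously by Houdayer and Martin [12].

Here we ask what it costs, on average, to pass through all the principal minors. Let $A_n$ be the number of pivots of Akgül's algorithm. Let $D_n$ be the number of pivots of the unrestricted Dantzig rule on strongly feasible trees, started from the big-$M$ basis. For independent costs with a common density $f$ on $[0,\infty)$ satisfying

$$f(0)>0,\qquad f(x)=f(0)+O(x)\quad (x\downarrow0), \tag{1}$$

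we prove

$$\mathbb EA_n\sim\sqrt{3\pi/8}\;n^{3/2},\qquad \mathbb ED_n\sim\tfrac3{16}\,n\ln n .$$

The first expression is also an asymptotic lower bound for any pivoting method that visits, in order, the optimal strongly feasible trees of the leading minors rooted at the first row. The gap is therefore due to the sequence of subproblems, and no change of entering rule removes it.

We do not follow either algorithm from pivot to pivot. Instead we identify the pivots to be counted with dual feasible configurations in which one row has three tight edges, and count these by the matrix-tree theorem. The relevant weighted graph is electrically equivalent to a caterpillar. This gives exact formulas for both algorithms in terms of one rapidly mixing Markov chain.

## 1. Preliminaries

The edge $(i,j)$ is directed from row $i$ to column $j$ and has cost $c_{ij}$. We assume that the costs are linearly independent over the rationals, which holds almost surely. A spanning tree determines potentials $z_i,y_j$, up to a common constant, by $y_j-z_i=c_{ij}$ on its edges. It is *dual feasible* if $y_j-z_i\le c_{ij}$ for all $i,j$. A matching contained in a dual feasible tree is the unique optimal assignment between the rows and columns it covers. A primal feasible rooted tree is *strongly feasible* if its edges of zero flow point toward the root.

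We use two published results.

**Lemma 1.1** (Balinski and Russakoff [6]). *For a matrix as above with $m$ rows and $p$ columns, every vector of $m$ positive integers with sum $m+p-1$ is the row degree vector of exactly one dual feasible spanning tree.*

Akgül's algorithm roots its trees at row 1 and processes row $k$ and then column $k$, for increasing $k$.

**Lemma 1.2** (Akgül [3, Lemmas 1.1 and 2.1–2.3]).

(i) *In a strongly feasible tree rooted at row 1, that row has degree 1 and all other rows have degree 2. Each pivot of the algorithm exchanges two edges of one row.*

(ii) *After column $k$ is processed, the tree restricts to a dual feasible spanning tree of the leading $k\times k$ minor, with these degrees.*

(iii) *Processing row $k$ takes at most one pivot, in row $k$. Processing column $k$ takes at most one pivot in each of the rows $1,\dots,k$, and no others.*

Let $B_k$ be the dual feasible tree on rows $2,\dots,k$ and columns $1,\dots,k$ with all row degrees 2. Let $N_k$ count the rows among $2,\dots,k-1$ whose neighbourhoods in $B_{k-1}$ and $B_k$ differ. Lemma 1.2 gives

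$$\sum_{k=3}^nN_k\le A_n\le\sum_{k=3}^nN_k+3n. \tag{2}$$

The lower bound holds for any pivoting method that visits these trees in order, since $N_k$ edges of $B_{k-1}$ must leave the basis.

For $2\le i<n$, let $H_i$ be the dual feasible tree on rows $2,\dots,n$ and all $n$ columns in which row $i$ has degree 3, row $n$ has degree 1, and the other rows have degree 2. Let $b$ be the neighbour of row $n$ in $H_i$.

**Lemma 1.3.** *Row $i$ is counted by $N_n$ iff it lies on the path of $H_i$ from column $n$ to column $b$.*

**Proof.** Deleting rows $i$ and $n$ leaves three trees, each containing one neighbour of $i$. Their rows have degree 2, so each has a matching that misses exactly one column, which we may prescribe. Let $x,x'$ be columns in two different components. Then $H_i$ contains an assignment of rows $2,\dots,n-1$ to the columns other than $x,x'$, in which $i$ receives its neighbour in the third component.

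Take $x=n$. These assignments are optimal, so they lie in $B_{n-1}$. Hence the neighbours of $i$ in $B_{n-1}$ are its neighbours in the two components not containing column $n$.

Now take $x=b$ and add the edge $(n,b)$. The resulting assignments lie in $B_n$. Hence the neighbours of $i$ in $B_n$ are its neighbours in the two components not containing $b$. □

In a connected graph with positive edge weights, the weight of a forest is the product of its edge weights. Let $\tau$ be the total weight of the spanning trees. Let $F(R)$ be the total weight of the spanning forests with exactly one node of $R$ in each component. Then $F(\{x\})=\tau$. With the weights as conductances, $F(R\cup x)/F(R)$ is the effective resistance between $x$ and $R$; see, e.g., [16].

The notation $\tilde O$ hides a fixed power of $\ln n$. A quantity is *negligible* if it is $O(n^{-c})$ for every $c$.

## 2. Dantzig's rule from the artificial basis

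Add a root $o$ with potential $0$, edges $(i,o)$ of cost $0$, and edges $(o,j)$ of sufficiently large cost $M$. Start from the star formed by these artificial edges. At each pivot a most violated edge enters, and the leaving edge is chosen to preserve strong feasibility.

Call a spanning tree *standard of order $s$* if

- exactly $s$ rows, the *free rows*, are leaves attached to $o$;
- all other rows have degree 2;
- exactly $s$ columns, the *free columns*, are adjacent to $o$.

Each nonfree row sends its unit to its child, so such a tree is strongly feasible. The star is standard of order $n$. Let $Z$ be the set of free columns and $Y$ the set of nodes in their subtrees.

Replace $M$ by a parameter $t$. Potentials in $Y$ increase with $t$ at unit rate, and the others are constant. The only edges whose slack decreases are the $e=(i,j)$ with $i\notin Y$ a row and $j\in Y$ a column. We call these *candidates* and let $t_e$ be the parameter at which $e$ becomes tight. The connection between the big-$M$ method and parametric flow algorithms goes back to Zadeh [23]. We need the following form of it.

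**Lemma 2.1.** *All trees of the run are standard, and none is repeated. A pivot on a free row is nondegenerate and lowers the order by one. Every other pivot is degenerate and preserves the order. For a standard tree $T$ and a candidate $e$, the run pivots on $e$ at $T$ iff $T$ is dual feasible at parameter $t_e$.*

**Proof.** Suppose that the current tree is standard and dual feasible at some parameter, as the star is. At parameter $M$ the violated edges are the candidates, with violations $M-t_e$. Dantzig's rule chooses the least $t_e$, and both the old and the new tree are dual feasible at that parameter.

If the row $i$ of $e$ is not free, its parent edge has zero flow and leaves, and $Y$ grows. If $i$ is free, one unit goes around the cycle and the edge $(o,v)$, $v\in Z$, of that cycle leaves. These are the choices that preserve strong feasibility, and the new tree is standard. This proves everything except the last "if". It also shows that, for every real $t$, some tree of the run is dual feasible at $t$.

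Let $T$ be dual feasible at $t_e$. No other co-tree edge is tight there. Otherwise, eliminating $t$ between the two fundamental cycles would give an integer relation among the $c_{ij}$, and it would be nontrivial because the artificial edges contain no cycle. Thus all co-tree edges have positive slack at some $t<t_e$.

Give each nonroot node a small extra supply, to be absorbed at $o$. Strongly feasible trees become feasible and nondegenerate, and $T$ supports the unique optimum at $t$. So $T$ is the tree of the run that is dual feasible at $t$. Since $t_e$ is least among its candidates, $e$ enters next. □

Let $\Delta_s$ be the number of degenerate pivots at order $s$, so that $D_n=n+\sum_{s=1}^n\Delta_s$. A distribution with density $f$ and tail $G(x)=\int_x^\infty f$ has *nondecreasing failure rate* if

$$f(x)G(x')\le f(x')G(x)\qquad\text{for }x\le x'. \tag{3}$$

The uniform, exponential and normal distributions satisfy (3).

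**Theorem 2.2.** *For independent, identically distributed costs satisfying* (3),

$$\mathbb E\Delta_s\le\frac{n-s}s,\qquad \mathbb ED_n\le n\sum_{s=1}^n\frac1s .$$

**Proof.** Fix a standard tree $T$ of order $s$ and condition on its costs. Put $d_{ij}(t)=y_j(t)-z_i(t)$, and let $\chi(t)$ indicate that all artificial edges are dual feasible. By Lemma 2.1, the run pivots on the candidate $e$ at $T$ with probability

$$\int\chi(t)\,f(d_e(t))\prod_{e'}G(d_{e'}(t))\,dt,$$

where $e'$ ranges over the other nonartificial co-tree edges.

Let $(i,j)$ be a candidate and $i'$ a free row. When $\chi(t)=1$ we have $z_i\ge0=z_{i'}$, and so $d_{ij}\le d_{i'j}$. By (3), a pivot on $(i,j)$ at $T$ is at most as likely as a pivot on $(i',j)$. Average over the $s$ free rows, remove the conditioning, and sum over nonfree $i$, over $j$ and over $T$. The result follows because there is exactly one nondegenerate pivot at order $s$. □

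## 3. Exact formulas

In this section and the next the costs are independent exponentials of mean 1. We treat two cases together: case (A) concerns $N_n$, and case (D) concerns $\Delta_s$. Given column potentials, put

$$\Lambda(z)=\sum_j(y_j-z)^+,\qquad \lambda_j=e^{-\Lambda(y_j)},\qquad \nu(u)=|\{j:\lambda_j>u\}|.$$

We call $\lambda_j$ the *mark* of column $j$. Set $\mu=0$ in case (A) and $\mu=e^{-\Lambda(0)}$ in case (D). For a nonempty set $J$ of columns define

$$W(J)=\min_{j\in J}W_j,\qquad W_j=\int_\mu^{\lambda_j}\frac{du}{\nu(u)}.$$

In case (D), put $W(J)=\mu$ for every set $J$ containing $o$.

In case (A), fix a spanning tree in which row $i$ has neighbourhood $J_i$, and normalize one column potential to zero. The map from tree costs to potentials is linear and unimodular. A tree edge requires $y_j>z_i$ and contributes the density $e^{-(y_j-z_i)}$. A co-tree edge is feasible with probability $e^{-(y_j-z_i)^+}$. So row $i$ contributes $e^{-\Lambda(z_i)}$. Integrate over $z_i$ with the substitution $u=e^{-\Lambda(z_i)}$. The probability that the tree is dual feasible, with column potentials in $dy$, is then

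$$\prod_iW(J_i)\,dy. \tag{4}$$

In case (D), let $J_i$ be the neighbourhood of row $i$ in $T+e$, and take the potentials at $t=t_e$. Now $y_j=t$ on $Z$ and $0<y_j<t$ elsewhere. Rows adjacent to $o$ have $z_i=0$, and the other rows have $z_i>0$. The change of variables is again unimodular, because $d_e(t)$ has slope one. By Lemma 2.1, (4) is the probability of the pivot $(T,e)$ with potentials in $dy=dt\prod_{j\notin Z}dy_j$.

Let $\Gamma$ be the complete graph on the columns, together with $o$ in case (D), with edge weights $W$. The symbols $\tau$ and $F$ now refer to $\Gamma$. We define a *reference law* for $y$ as follows.

In case (A) it is the law of the potentials of $B_n$. The row neighbourhoods of $B_n$ form a spanning tree of $\Gamma$, so the density is $(n-1)!\,\tau$.

In case (D) it is the law of $(Z,y)$ at the nondegenerate pivot of order $s$. At that pivot $s-1$ rows have $J_i=\{o\}$, and the other neighbourhoods form a spanning tree of the contraction $\Gamma/Z$. Conversely, each such family determines $(T,e)$: the row of $e$ is the one next to $o$ on the path from $Z$ to $o$. The density is therefore

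$$\frac{n!}{(s-1)!}\,\mu^{s-1}\,\tau(\Gamma/Z). \tag{5}$$

Renumber the columns so that $y_1\ge\dots\ge y_n$. In case (D) put $y_{n+1}=0$, $\lambda_{n+1}=\mu$ and $W_{n+1}=0$. The law of the gaps in case (A) of the next lemma is due to Nair et al. [18].

**Lemma 3.1.** *Under the reference law the gaps $y_k-y_{k+1}$ listed below are independent exponentials.*

(A) *The rates are $k(n-k)$ for $1\le k<n$. We have $\lambda_1=1$, and $\lambda_2,\dots,\lambda_n$ are distributed as $n-1$ independent uniform points of $(0,1)$ in decreasing order.*

(D) *The rates are $k(n+s-k)$ for $s\le k\le n$. We have $\lambda_1=\dots=\lambda_s=1$, and $\lambda_{s+1},\dots,\lambda_n,\mu$ are distributed as the $n-s+1$ largest of $n$ independent uniform points. Moreover $\tau(\Gamma/Z)=s\tau$.*

**Proof.** The definition of $W$ gives

$$\lambda_j=\mu+\sum_{k=1}^n\min(W_j,W_k). \tag{6}$$

So the Laplacian of $\Gamma$, with $o$ deleted if present, is $\operatorname{diag}(\lambda)-(\min(W_j,W_k))_{j,k}$. The constant vector has eigenvalue $\mu$. For $k\ge2$, the vector $(1,\dots,1,-(k-1),0,\dots,0)$ with $k-1$ ones has eigenvalue $\lambda_k$. Thus $\tau=\frac1n\prod_k\lambda_k$ in case (A) and $\tau=\mu\prod_k\lambda_k$ in case (D).

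The vectors constant on $Z$ form an invariant subspace with eigenvalues $\mu,\lambda_{s+1},\dots,\lambda_n$. Its basis of indicator vectors has Gram determinant $s$, so $\tau(\Gamma/Z)=s\tau$.

Substituting $-\ln\lambda_j=\sum_{k<j}k(y_k-y_{k+1})$ into the two densities gives the laws of the gaps. The numbers $k(y_k-y_{k+1})$ are then distributed as the spacings of exponential order statistics, which gives the laws of the marks. □

Define the spine resistances

$$r_k=\frac1k\Big(\frac1{\lambda_{k+1}}-\frac1{\lambda_k}\Big),\qquad r(j,k)=r_j+\dots+r_{k-1}=\int_{\lambda_k}^{\lambda_j}\frac{du}{u^2\nu(u)},$$

and write $r(j,o)=r(j,n+1)$. For a nonempty set $R$ of columns put

$$\Phi(R)=\begin{cases}\sum\lambda_{j_1}r(j_1,j_2)\lambda_{j_2}\cdots r(j_{q-1},j_q)\lambda_{j_q}&\text{in case (A)},\\[3pt] 1+\sum\lambda_{j_1}r(j_1,j_2)\lambda_{j_2}\cdots r(j_{q-1},j_q)\lambda_{j_q}\,r(j_q,o)&\text{in case (D)}.\end{cases}$$

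The sums run over the nonempty subsets $\{j_1<\dots<j_q\}$ of $R$. Our main technical lemma evaluates all the forest weights.

**Lemma 3.2.** *The number $\Phi(R)/\prod_{j\in R}\lambda_j$ equals $F(R)/\tau$ in case* (A) *and $F(R\cup o)/\tau$ in case* (D).

**Proof.** Form a caterpillar with spine $1',\dots,n'$, followed by $(n+1)'=o$ in case (D). Give the $k$th spine edge resistance $r_k$, and join column $j$ to $j'$ by resistance $1/\lambda_j$. We claim that it is electrically equivalent to $\Gamma$ at the nodes of $\Gamma$.

By (6),

$$I_k:=\mu+\sum_{j>k}W_j=\lambda_k-kW_k=\lambda_{k+1}-kW_{k+1},$$

the last expression being omitted for $k=n$ in case (A). Apply voltage 1 to columns $1,\dots,k$ and voltage 0 to the other nodes of $\Gamma$. In $\Gamma$, current $I_k$ enters at each $j\le k$, current $kW_j$ leaves at each $j>k$, and $k\mu$ leaves at $o$.

In the caterpillar, these external currents put $jI_k$ on spine edge $j\le k$ and $kI_j$ on spine edge $j\ge k$. Give $j'$ the voltage $1-I_k/\lambda_j$ for $j\le k$, and $kW_j/\lambda_j$ for $j\ge k$. The displayed identities show that these definitions agree at $k$ and that Ohm's law holds on every edge. The applied voltages and the constants span all voltages, so the claim follows.

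The ratios in the lemma are products of effective resistances, so we may compute them in the caterpillar. There, the weight of a forest divided by $\tau$ is the product of the deleted resistances; zero resistances are covered by continuity. Pendant edges of columns outside $R$ must stay. Suppose that, within $R$, those of $j_1<\dots<j_q$ stay. Then exactly one spine edge must be deleted between consecutive ones, and in case (D) one between $j_q$ and $o$. No other spine edge is deleted. The value $q=0$ is possible only in case (D). Summing gives the formula. □

For fixed marks, define a Markov chain on the columns. Given $X_{m-1}=j$, choose $U_m$ uniformly in $(0,\lambda_j)$, and then choose $X_m$ uniformly among the columns with mark greater than $U_m$. We write $\mathbf P,\mathbf E$ for this chain. Then

$$\mathbf P(X_m=k,\ \mu<U_m<\lambda_x\mid X_{m-1}=j)=\frac{W(\{j,k,x\})}{\lambda_j},\qquad \mathbf P(U_m<\mu\mid X_{m-1}=j)=\frac\mu{\lambda_j}. \tag{7}$$

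Let $V_\ell=\{X_0,\dots,X_\ell\}$, let $\mathcal S_\ell$ be the event that these states are distinct, and put

$$\Psi_\ell(R)=\sum_{m=1}^\ell\ \sum_{x\notin R}\mathbf 1[U_m<\lambda_x]\,\frac{\Phi(R\cup x)}{\lambda_x},$$

where $x$ ranges over columns.

In case (A), $X_0$ is uniform on all columns. In case (D), $X_0$ is uniform on $Z$. We then let $\theta$ be the first $m\ge1$ with $U_m<\mu$ or $X_m\in Z$, and put

$$\mathcal K=\{U_\theta<\mu\},\qquad \mathcal E_\ell=\mathcal K\cap\{\theta=\ell+1\}\cap\mathcal S_\ell.$$

**Lemma 3.3.** *We have $\mathbb EN_n=\mathbb EQ$ and $\mathbb E\Delta_s=\mathbb EQ_s$, where the marks have the reference law and*

$$Q=\frac1{n-1}\sum_{\ell\ge1}\mathbf E\Big[\frac{W_{X_\ell}}{\lambda_{X_\ell}}\Psi_\ell(V_\ell);\,\mathcal S_\ell\Big],\qquad Q_s=\frac\mu s\sum_{\ell\ge0}\mathbf E\big[\Psi_{\ell+1}(Z\cup V_\ell);\,\mathcal E_\ell\big].$$

*Moreover $Q\le n^3/\lambda_{n-1}$ and $Q_s\le n^2$.*

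**Proof.** In case (A), sum (4) over the trees $H_i$ that satisfy the condition of Lemma 1.3. The neighbourhoods of rows $2,\dots,n-1$ decompose uniquely into

- a path $X_0,\dots,X_\ell$ from the new column to $b$;
- a column $x$ off the path, which enlarges one path edge to a triple;
- a forest counted by $F(V_\ell\cup x)$.

There are $(n-2)!$ ways to assign these neighbourhoods to the rows, and row $n$ contributes $W_b$. By symmetry we may average over the rank of the new column. Divide by the reference density $(n-1)!\,\tau$ and apply Lemma 3.2 and (7). This gives $Q$.

In case (D), a degenerate pivot has $s$ free rows and one triple, which lies on the path from $Z$ to $o$. Each such family determines $(T,e)$, since $e$ is the edge of the triple's row on the side of $Z$. The decomposition now consists of a path $X_0,\dots,X_\ell,o$ meeting $Z$ only in $X_0$, a column $x\notin Z\cup V_\ell$ enlarging one of its edges, and a forest rooted at $Z\cup V_\ell\cup\{x,o\}$. The row labels and the free rows contribute $n!\,\mu^s/s!$. Dividing by (5) and using $\tau(\Gamma/Z)=s\tau$ gives $Q_s$.

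For the bounds, we turn each configuration into a spanning tree. In case (A), replace the triple $\{j<k<x\}$ by $\{j,k\}$ and $\{j,x\}$. This multiplies the weight by $W_k\ge\lambda_{n-1}/n$; note also that $\sum_bW_b=1$ by (6). In case (D), remove the extra column $x$ from the triple and add $\{x,o\}$. This multiplies the weight by at least $\mu$. In either case a spanning tree has at most $n^2$ preimages. □

## 4. The expected number of pivots

Fix $0<\varepsilon\le\frac14$. In case (D), assume for now that $\ln^4n\le s\le n^{1-\varepsilon}$. All estimates are uniform in $s$.

Call the marks *regular* if every interval $I\subset[0,1]$ contains $n|I|$ of the uniform points of Lemma 3.1, up to an error of at most $(\sqrt{n|I|}+\ln n)\ln n$. Bernstein's inequality, applied to intervals with endpoints in $\frac1n\mathbb Z$, shows that irregular marks have negligible probability. Their contribution to $\mathbb EQ$ and $\mathbb EQ_s$ is also negligible, by the bounds in Lemma 3.3. For $Q$ this uses Hölder's inequality and $\mathbb E\lambda_{n-1}^{-3/2}=O(n^{3/2})$.

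Put $\delta=n^{-1/3}$ in case (A) and $\delta=\mu$ in case (D). Let $\lambda(R)=\sum_{j\in R}\lambda_j$, and define

$$h(u)=\frac1n\sum_{x:\ \lambda_x>\max(u,\delta)}\frac1{\lambda_x}.$$

**Lemma 4.1.** *There is $\eta=\tilde O(1/n)$, with $\eta\ge1/n$, such that the following hold for regular marks.*

(i) *$\nu(u)=n(1-u)+O(n^{1-\varepsilon})$ on $(0,1)$, and $\mu\sim s/n$ in case* (D).

(ii) *$\int_0^1du/\nu(u)\le\eta$, and $a\int_a^1du/(u^2\nu(u))\le\eta$ for $0<a\le1$.*

(iii) *The transition probability from $j$ to $k$ lies between $\lambda_k/n$ and $\eta$. Also $W_j/\lambda_j\le\eta$.*

(iv) *$h=O(\ln n)$ and $\int_0^1h\nu\,du=\frac34n+O(n^{1-\varepsilon})$.*

(v) *In case* (A), *$\lambda(R)\le\Phi(R)\le\lambda(R)(1+\eta)^{|R|}$. In case* (D), *$r(j,o)\le\eta/\mu$ and*

$$0\le\Phi(R)-1-\sum_{j\in R}\lambda_jr(j,o)\le\frac\eta\mu|R|\big((1+\eta)^{|R|}-1\big).$$

**Proof.** Part (i) follows from the definition of regularity.

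Consecutive marks differ by $O(\ln^2n/n)$. Hence $\int_0^1du/\nu=\lambda_n/n+\sum_{k<n}(\lambda_k-\lambda_{k+1})/k=\tilde O(1/n)$. The second expression in (ii) is at most $1/\nu(\frac12)+4\int_0^1du/\nu$.

The transition probability is $\lambda_j^{-1}\int_0^{\min(\lambda_j,\lambda_k)}du/\nu$. The function $1/\nu$ is nondecreasing and at least $1/n$, which gives (iii).

Summing over dyadic intervals bounds $h$. By (i),

$$\int_0^1h\nu\,du=\sum_{\lambda_x>\delta}\big(1-\tfrac12\lambda_x+O(n^{-\varepsilon})\big).$$

Only $O(n^{2/3})$ marks are at most $\delta$, and $\sum_x\lambda_x=\int_0^1\nu=\frac n2+O(n^{1-\varepsilon})$. This proves (iv).

Finally, (ii) gives $r(j,k)\lambda_k\le\eta$ for $j<k$, including $k=n+1$ in case (D). Part (v) follows from the definition of $\Phi$. □

The chain is reversible, with stationary law $\pi_j=\lambda_j/\sum_k\lambda_k$. By (iii), each transition law dominates $\frac13\pi$ for large $n$. So after $m$ steps the total variation distance from $\pi$ is at most $(2/3)^m$. Covariances therefore decay geometrically. From any start, a sum of $\ell$ consecutive values of a function $g$ of $X_m$, or of $U_m$, differs from $\ell$ times its stationary mean by $O(\sqrt\ell\,\|g\|_\infty)$ in $L^2$.

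The stationary density of $U_m$ is $\nu/\sum_k\lambda_k$. Up to factors $1+O(n^{-\varepsilon})$, parts (i) and (iv) give the stationary means

$$\lambda_{X_m}:\ \frac23,\qquad \pi_{X_m}:\ \frac4{3n},\qquad h(U_m):\ \frac32. \tag{8}$$

Next comes a birthday estimate, of the kind familiar from distances in uniform spanning trees [20].

**Lemma 4.2.** *For regular marks and any starting state,*

$$\mathbf P(\mathcal S_\ell)=e^{-2\ell^2/(3n)}+\tilde O(n^{-\varepsilon})\qquad\text{for }\ell\le\sqrt n\ln^2n.$$

*For all $\ell$, $\mathbf P(\mathcal S_\ell)=O(e^{-c\ell/\sqrt n})$ with an absolute constant $c>0$.*

**Proof.** Put $p_\ell=\mathbf P(\mathcal S_\ell)$, $\kappa=\lceil\ln^2n\rceil$ and $\sigma=\sum_j\pi_j^2$. Transition probabilities are at most $\eta$. So for $\kappa<\ell\le\sqrt n\ln^2n$ we have $p_{\ell-\kappa}-p_\ell\le\kappa\ell\eta$ and

$$p_{\ell-1}-p_\ell=\mathbf P(\mathcal S_{\ell-\kappa},\ X_\ell\in V_{\ell-\kappa})+O(\kappa\eta+\kappa\ell^2\eta^2).$$

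By mixing, the probability on the right differs negligibly from $\mathbf E[\sum_{m\le\ell-\kappa}\pi_{X_m};\,\mathcal S_{\ell-\kappa}]$. The sum equals $\ell\sigma$ up to $\tilde O(n^{-3/4})$ in $L^2$. Hence

$$p_\ell=(1-\ell\sigma)p_{\ell-1}+\tilde O(n^{-3/4}).$$

This also holds for $\ell\le\kappa$, where both $p_\ell$ and $p_{\ell-1}$ are $1-\tilde O(1/n)$. Iterating and using (8) proves the first claim. In particular $p_{\lceil\sqrt n\rceil}\le0.6$ from every start when $n$ is large. The Markov property gives the second claim. □

**Theorem 4.3.** *For independent exponential costs of mean 1,*

$$\mathbb EN_n\sim\sqrt{27\pi n/32},\qquad \mathbb EA_n\sim\sqrt{3\pi/8}\;n^{3/2}.$$

**Proof.** Take $\varepsilon=\frac14$ and regular marks. We first remove from $Q$ the terms with $\lambda_x\le\delta$.

Given $X_{m-1}=j$, the mean of $\mathbf 1[U_m<\lambda_x]/\lambda_x$ is $1/\max(\lambda_j,\lambda_x)$. Given the earlier states, $X_{m-1}=j$ has probability at most $\eta$. Of the event $\mathcal S_\ell$, retain only the distinctness of the longer of the sequences $X_0,\dots,X_{m-2}$ and $X_m,\dots,X_\ell$. Lemmas 4.1 and 4.2 then bound the terms in question by

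$$O\Big(\frac{\eta^2\,\Xi}n\sum_{\ell\ge1}\ell^2(1+\eta)^\ell e^{-c\ell/(2\sqrt n)}\Big)=\tilde O(n^{-3/2})\,\Xi,\qquad \Xi=\sum_{j\ne x,\ \lambda_x\le\delta}\frac1{\max(\lambda_j,\lambda_x)}.$$

By Lemma 3.1, $\mathbb E\Xi=\tilde O(n^2\delta)$. So these terms contribute $o(\sqrt n)$ to $\mathbb EQ$.

Among the remaining terms, those with $\ell>L=\sqrt n\ln^2n$ are negligible, by Lemmas 4.1(v) and 4.2. Let $\ell\le L$. On $\mathcal S_\ell$, the remaining part of $\Psi_\ell(V_\ell)/n$ is

$$\Big(\sum_{m=1}^\ell h(U_m)+\tilde O(n^{1/3})\Big)\Big(\sum_{m=0}^\ell\lambda_{X_m}+\tilde O(1)\Big).$$

The first error, at most $\ell(\ell+1)/(n\delta)$, accounts for the excluded columns $x\in V_\ell$. The second comes from Lemma 4.1(v). By (8) and mixing, the product equals $\ell^2$ up to $\tilde O(n^{5/6})$ in $L^1$.

The function $nW_j/\lambda_j$ is $\tilde O(1)$ and has stationary mean $n/\sum_k\lambda_k=2+O(n^{-1/4})$. For $\ell>\kappa$, replace $\mathcal S_\ell$ by $\mathcal S_{\ell-\kappa}$ and use mixing, as in Lemma 4.2. This gives

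$$\mathbf E[nW_{X_\ell}/\lambda_{X_\ell};\,\mathcal S_\ell]=2e^{-2\ell^2/(3n)}+\tilde O(n^{-1/4}).$$

The terms with $\ell\le\kappa$ contribute $o(1)$. Consequently

$$\mathbb EN_n=\frac2n\sum_{\ell\le L}\ell^2e^{-2\ell^2/(3n)}+o(\sqrt n)\sim2\sqrt n\int_0^\infty x^2e^{-2x^2/3}\,dx=\sqrt{\frac{27\pi n}{32}}.$$

Summing by (2) gives the constant $\frac23\sqrt{27\pi/32}=\sqrt{3\pi/8}$. □

We now turn to Dantzig's rule. Its behaviour changes when about $\sqrt n$ rows remain free.

**Lemma 4.4.** (i) *For $\ln^4n\le s\le n^{1/2-\varepsilon}$, $\mathbb E\Delta_s=\tilde O(\sqrt n)$.*

(ii) *Uniformly for $n^{1/2+\varepsilon}\le s\le n^{1-\varepsilon}$, $\mathbb E\Delta_s\sim3n/(8s)$.*

**Proof.** It suffices to estimate $Q_s$ for regular marks. By Lemma 4.1, $\mu/s\sim1/n$ and $\sum_x1/\lambda_x=\tilde O(n)$.

(i) We have $\mathbf P(\mathcal E_0)=\mu$, and for $\ell\ge1$,

$$\mathbf P(\mathcal E_\ell)\le\mathbf P(\mathcal S_{\ell-1})\,\eta\sum_x\frac\mu{\lambda_x}=\tilde O(\mu)\,e^{-c\ell/\sqrt n}.$$

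For $|R|=s+\ell+1$, Lemma 4.1(v) gives $\mu\Phi(R)=\tilde O((s+\ell)/n)(1+\eta)^\ell$. Hence

$$Q_s=\tilde O(1/n)\sum_{\ell\ge0}(\ell+1)(s+\ell)(1+\eta)^\ell e^{-c\ell/\sqrt n}=\tilde O(\sqrt n).$$

(ii) Put $L=(n/s)\ln^2n$ and $a=n^{-\varepsilon/2}$. Split the integral defining $r(1,o)$ at $a$. Below $a$ we have $\nu\sim n$, and the part above $a$ is at most $\eta/a=o(1/s)$. Thus

$$r(1,o)\sim\frac1{n\mu}\sim\frac1s. \tag{9}$$

Each step enters $Z$ with probability at least $s/n$, so $\mathbf P(\theta>\ell)\le(1-s/n)^\ell$. Since $\eta=o(s/n)$, paths with $\ell>L$ contribute negligibly, both to $Q_s$ and to (10) below. For $\ell\le L$ we have three estimates.

- By (9) and Lemma 4.1(v), $\Phi(Z\cup V_\ell\cup x)=1+s\,r(1,o)+o(1)=2+o(1)$.
- A state is repeated within $L$ steps with probability at most $L^2\eta=\tilde O(n^{-2\varepsilon})$.
- The columns of $Z\cup V_\ell$ contribute at most $(s+L/\mu)/n=\tilde O(n^{-\varepsilon})$ to $h$.

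Also $h=\tilde O(1)$, so the step $m=\theta$ contributes $o(n/s)$. Together these give

$$Q_s=(2+o(1))\,\mathbf E\Big[\sum_{1\le m<\theta}h(U_m);\,\mathcal K\Big]+o(n/s). \tag{10}$$

For $j\notin Z$ let $q_j$ be the probability of $\mathcal K$ when the chain starts at $j$, and put $q_j=0$ on $Z$. Then $q$ is the voltage in $\Gamma$ when $Z$ is held at 0 and $o$ at 1. The caterpillar of Lemma 3.2 gives

$$q_j=\frac{1/s+r(1,j)}{1/s+r(1,o)}\qquad(j\notin Z).$$

By (9), $q_j=\frac12+o(1)$ uniformly for $j\notin Z$ with $\lambda_j\ge a$.

Reversing paths shows that the expected number of visits to $j$ at times $0\le m<\theta$ is $\lambda_j(1-q_j)/s$. So the expectation in (10) equals

$$\frac1s\int_\mu^1\frac{h(u)}{\nu(u)}\Big(\sum_{\lambda_j>u}(1-q_j)\Big)\Big(\sum_{\lambda_k>u}q_k\Big)du.$$

The range $u<a$ contributes $\tilde O(na/s)$, and the columns of $Z$ contribute $\tilde O(1)$. By Lemma 4.1(iv), the expression is therefore

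$$\frac1{4s}\int_0^1h\nu\,du+o(n/s)\sim\frac{3n}{16s}.$$

Substituting in (10) proves (ii). □

**Theorem 4.5.** *For independent exponential costs of mean 1, $\mathbb ED_n\sim\frac3{16}n\ln n$.*

**Proof.** Fix $\varepsilon<\frac14$. The orders in Lemma 4.4(ii) contribute $(\frac38(\frac12-2\varepsilon)+o(1))\,n\ln n$. Those in Lemma 4.4(i) contribute $o(n)$. By Theorem 2.2, all other orders together contribute at most $(3\varepsilon+o(1))\,n\ln n$. There are $n$ nondegenerate pivots. Now let $\varepsilon\to0$. □

## 5. Other cost distributions

With high probability the counts $N_n$ and $D_n$ depend only on very small costs. This allows us to transfer the constants.

**Theorem 5.1.** *Let the costs be independent with a common density $f$ on $[0,\infty)$ satisfying* (1). *Then*

$$\mathbb EA_n\sim\sqrt{3\pi/8}\;n^{3/2},\qquad \mathbb ED_n\sim\tfrac3{16}\,n\ln n.$$

**Proof.** Both algorithms are invariant under scaling, so assume $f(0)=1$. Put $a=\ln^4n/n$, and call $(\min(c_{ij},a))$ the truncated matrix. By (2), it suffices to treat $N_n$ and $D_n$. Both are at most $n^2$; for $D_n$ this holds because $Y$ gains a row at each degenerate pivot.

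For $N_n$, let $\mathcal A$ be the event that all differences $y_j-z_i$ of $B_{n-1}$ and of $B_n$ are less than $a$. For $D_n$, let $\mathcal A$ be the event that the last pivot has $t_e<a$. In the second case, dual feasibility at parameter $t$ forces $y_j-z_i\le t$. So by Lemmas 1.1 and 2.1, the truncated matrix determines whether $\mathcal A$ holds, and on $\mathcal A$ it determines the count.

For exponential costs, $\mathcal A$ fails with negligible probability. Indeed, except with negligible probability the gaps in Lemma 3.1 sum to $O(\ln^3n/n)$. With $s=1$ this settles the case of $D_n$. For $B_n$ we also note that, given the tree and $y$, the density of $z_i$ is proportional to $e^{-\Lambda(z)}$ below $\min_{j\in J_i}y_j$. Hence $\mathbb P(z_i<\min_jy_j-x)\le e^{-nx}$. The same argument applies to $B_{n-1}$.

Let $\xi$ be the log-likelihood ratio of one truncated entry, for $f$ against the exponential law. It is $O(a)$ on $[0,a)$ and $O(a^2)$ at the atom $a$. Thus $\mathbb E\xi^2=O(a^3)$ under either law. We have $\mathbb Ee^{\xi}=1$ under the exponential law and $\mathbb Ee^{-\xi}=1$ under $f$, so $\mathbb E\xi=O(a^3)$ under both.

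The sum of $\xi$ over the $n^2$ entries therefore has mean and variance $\tilde O(1/n)$. By Bernstein's inequality, its absolute value is at most $n^{-1/4}$ except with negligible probability under either law. It follows that $\mathcal A$ also fails with negligible probability under $f$. The expected counts under the two laws then agree up to a factor $1+O(n^{-1/4})$ and a negligible additive term. Theorems 4.3 and 4.5 complete the proof. □

**Remark.** These results concern expectations; we have not proved that $A_n$ or $D_n$ is concentrated. The analysis of Dantzig's rule uses the artificial starting basis, through Lemma 2.1, and does not cover an arbitrary starting tree.

## References

[1] I. Adler, R.M. Karp and R. Shamir, A simplex variant solving an $m\times d$ linear program in $O(\min(m^2,d^2))$ expected number of pivot steps, J. Complexity 3 (1987) 372–387.

[2] I. Adler and N. Megiddo, A simplex algorithm whose average number of steps is bounded between two quadratic functions of the smaller dimension, J. ACM 32 (1985) 871–895.

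[3] M. Akgül, A genuinely polynomial primal simplex algorithm for the assignment problem, Discrete Appl. Math. 45 (1993) 93–115.

[4] D.J. Aldous, The $\zeta(2)$ limit in the random assignment problem, Random Structures Algorithms 18 (2001) 381–418.

[5] M.L. Balinski, Signature methods for the assignment problem, Oper. Res. 33 (1985) 527–536.

[6] M.L. Balinski and A. Russakoff, Faces of dual transportation polyhedra, Math. Programming Stud. 22 (1984) 1–8.

[7] R.S. Barr, F. Glover and D. Klingman, The alternating basis algorithm for assignment problems, Math. Programming 13 (1977) 1–13.

[8] K.H. Borgwardt, The Simplex Method: A Probabilistic Analysis (Springer, Berlin, 1987).

[9] S. Caracciolo, G. Sicuro and A. Sportiello, Spanning trees in the assignment problem: two theorems and two conjectures, arXiv:2608.22308 (2026).

[10] W.H. Cunningham, A network simplex method, Math. Programming 11 (1976) 105–116.

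[11] M.E. Dyer, A.M. Frieze and C.J.H. McDiarmid, On linear programs with random costs, Math. Programming 35 (1986) 3–16.

[12] J. Houdayer and O.C. Martin, Droplet phenomenology and mean field in a frustrated disordered system, Phys. Rev. Lett. 81 (1998) 2554–2557.

[13] M.S. Hung, A polynomial simplex method for the assignment problem, Oper. Res. 31 (1983) 595–600.

[14] R.M. Karp, An upper bound on the expected cost of an optimal assignment, in: Discrete Algorithms and Complexity (Academic Press, 1987) 1–4.

[15] S. Linusson and J. Wästlund, A proof of Parisi's conjecture on the random assignment problem, Probab. Theory Related Fields 128 (2004) 419–440.

[16] R. Lyons and Y. Peres, Probability on Trees and Networks (Cambridge University Press, 2016).

[17] G. Mordant, A central limit theorem for the random assignment problem, arXiv:2608.05123 (2026).

[18] C. Nair, B. Prabhakar and M. Sharma, Proofs of the Parisi and Coppersmith–Sorkin random assignment conjectures, Random Structures Algorithms 27 (2005) 413–444.

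[19] J.B. Orlin, On the simplex algorithm for networks and generalized networks, Math. Programming Stud. 24 (1985) 166–178.

[20] Y. Peres and D. Revelle, Scaling limits of the uniform spanning tree and loop-erased random walk on finite graphs, arXiv:math/0410430 (2004).

[21] L. Sanità, Polynomial sequences of simplex pivots on 0/1-polytopes, arXiv:2611.26830 (2026).

[22] J. Wästlund, Moment generating functions in combinatorial optimization: bipartite matching, arXiv:2602.07563 (2026).

[23] N. Zadeh, Near-equivalence of network flow algorithms, Tech. Rept. 26, Department of Operations Research, Stanford University (1979).

[24] Exact asymmetric TSP in polynomial expected time, arXiv:2612.33861 (2026).
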